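# The Cube-Root Law of Optimism in Incomplete Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some coalition values of a game are known, each player may demand the largest Shapley value that those values allow. The excess of these demands over the value of the grand coalition is the *utopian gap* of Úradník, Sychrovský, Černý and Černý. Their experiments suggested that $O(n)$ values almost close the gap of a convex game on $n$ players. We determine how far the gap can actually be reduced, in units of the grand coalition's value.

(i) If the players know that the game is convex, the best worst-case gap after $m$ values is $(n/\ln m)^{1/3}$ up to a polylogarithmic factor, for quasi-polynomial through exponential $m$. Polynomially many values give $O(n^{1/3+\varepsilon})$. One fixed list of coalitions achieves the upper bound for all convex games, and the lower bound holds even if the list is chosen with full knowledge of the game.

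(ii) If the players know only that the game is superadditive, then for almost every convex game, every list of $m$ values leaves a gap of $n-O(\ln m\ln^2 n)$.

(iii) If they know that it is 3-monotone, polynomially many values reduce the gap to any fixed $\varepsilon>0$.

## 1 Introduction

The Shapley value divides the proceeds of cooperation according to the values of all $2^n$ coalitions. In applications such as data valuation or the assessment of teams, each of these values costs an experiment, so almost all of them stay unknown. The known values then fit many games, and every player can point to the one that pays her best.

Úradník et al. [1] measure the resulting conflict by the *utopian gap*, the amount by which the sum of these claims exceeds what there is to divide. A *principal* tries to make the gap small by revealing a limited number of values. She may choose the coalitions in advance (*offline*), adaptively (*online*), or, as a benchmark, knowing the whole game (*oracle*). The authors give algorithms for this task and observe that $O(n)$ values remove almost the whole gap of small random convex games.

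Their work leaves a basic question open: how many values does it take to make the claims nearly compatible? We show that the answer depends sharply on which property of the game the players accept as known. For convexity it is governed by the exponent $1/3$.

### 1.1 Organization and Contributions

Section 2 defines the gap relative to a class of admissible games. Section 3 contains the main result, nearly matching bounds for convex games. It also explains the exponent: a player whose true share is $x$ can sustain a claim of about $x^{2/3}$, and can be held to it. With $n$ equal shares, these claims add up to $n^{1/3}$.

Section 4 treats one weaker and one stronger assumption. The weaker one is superadditivity, the exact setting of [1]. We show that the trend observed there fails for uniformly random convex games when $n$ is large. The stronger one is 3-monotonicity, which the factory and graph games of [1] satisfy.

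For polynomial budgets and $v(N)=1$, the results are as follows.

| Known property | Remaining gap |
|---|---|
| superadditive | $n-O(\ln^3 n)$, for almost every convex game |
| convex | between $\Omega((n/\ln n)^{1/3})$ and $O(n^{1/3+\varepsilon})$, in the worst case |
| 3-monotone | at most $\varepsilon$ in expectation, for every game |

The degree of the polynomial depends on $\varepsilon$. All results are asymptotic, and the constants are not optimized.

### 1.2 Related Work

Superadditive extensions of incomplete games have explicit bounds [2], which yield a formula for the gap [1]. The follow-up [4] derives such bounds for several further classes. Convex extensions are less well understood [3]. We know of no earlier bound on the rate at which their utopian gap can be reduced.

Liben-Nowell et al. [5] give a fully polynomial randomized approximation scheme for the Shapley value of monotone convex games, and show that no deterministic algorithm matches it. Sampling does not settle our question, because an accurate estimate need not exclude a player's favorite game. Approximating a submodular function on every set [6] is a different task, with ratio $\tilde\Theta(\sqrt n)$.

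The closest technique is due to Adamczyk, Ueltzen and Vondrák [8], following [7]. They threshold almost orthogonal Gaussian scores to obtain a distribution on $n^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ sets that preserves the uniform average of every nonnegative submodular function within a factor $1-\varepsilon$. Our random sets are a discrete, sparse version of theirs, built on a Nisan–Wigderson design [9]. We need error about $n^{-2/3}$ per player, and at that accuracy their bound exceeds $2^n$. The new step is that a set of density $p$ causes an error essentially *quadratic* in $p$ (Proposition 6).

Lemma 4(ii) is an approximate form of the weak negative regression used by Qiu and Singla [10]. The continuous-time viewpoint comes from [11]. Our lower bound combines two familiar devices, soft-max smoothing and hiding a perturbation in the curvature of a submodular function.

## 2 Preliminaries

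Throughout, $N=\{1,\dots,n\}$, where $n$ exceeds a suitable absolute constant. All implicit constants are absolute. We write $S+a$ for $S\cup\{a\}$ and $S-a$ for $S\setminus\{a\}$. For a set function $h$, put $\Delta_a h(S)=h(S+a)-h(S)$, which is zero if $a\in S$. The iterated differences $\Delta_{ab}h(S)$ and $\Delta_{abc}h(S)$ are used only for distinct players outside $S$.

**Definition 1.** A *game* is a function $v\colon2^N\to\mathbb R$ with $v(\emptyset)=0$. It is

- *superadditive* (class $\mathbb S$) if $v(S)+v(T)\le v(S\cup T)$ for disjoint $S,T$;
- *convex*, or supermodular (class $\mathbb C$), if $\Delta_{ab}v\ge0$;
- *3-monotone* (class $\mathbb M$) if it is convex and $\Delta_{abc}v\ge0$.

It is *normalized* if $v(N)=1$ and $v(\{i\})\ge0$ for all $i$.

We have $\mathbb M\subseteq\mathbb C\subseteq\mathbb S$. Any non-additive game in $\mathbb S$ can be normalized by subtracting an additive game and rescaling.

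Let $B_t$ contain each player independently with probability $t$. Let $\mu_i^v(k)$ be the average of $\Delta_iv(S)$ over the $k$-element subsets of $N-i$. The *Shapley value* is [12]

$$\phi_i(v)=\frac1n\sum_{k=0}^{n-1}\mu^v_i(k)=\int_0^1\mathbb E\,\Delta_iv(B_t-i)\,dt. \tag{1}$$

As in [1], the family $\mathcal K$ of known coalitions always contains $\emptyset$, $N$ and the singletons. The budget is $m\ge n+2$, and $\Lambda=\ln m$.

**Definition 2.** Let $\mathbb X\in\{\mathbb S,\mathbb C,\mathbb M\}$ and $v\in\mathbb X$. An *$\mathbb X$-extension* is a game $w\in\mathbb X$ that agrees with $v$ on $\mathcal K$. The *claim* $u_i^{\mathbb X}(v,\mathcal K)$ is the maximum of $\phi_i(w)$ over these extensions. The *utopian gap* is

$$\mathcal G^{\mathbb X}(v,\mathcal K)=\sum_{i\in N}u_i^{\mathbb X}(v,\mathcal K)-v(N).$$

The gap defined in [1] is $\mathcal G^{\mathbb S}$. For normalized games, all three gaps lie in $[0,n-1]$.

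We often pass to the *dual* $f(S)=v(N)-v(N\setminus S)$, which has the same Shapley value as $v$. The duals of normalized convex games are exactly the nondecreasing submodular functions with $f(\emptyset)=0$ and $f(N)=1$. Knowing $v$ on $\mathcal K$ means knowing $f$ on $\mathcal Q=\{N\setminus S:S\in\mathcal K\}$. We write $f$ for the dual of the true game and $g$ for the dual of an extension. For any nondecreasing submodular $h$, the function $\Delta_ah$ is nonnegative and nonincreasing on all of $2^N$.

## 3 Optimism in Convex Games and Its Limits

**Theorem 1 (cube-root law).**

(a) *For all integers $A\ge10$ and $1\le L\le n$, there is a family $\mathcal K_{A,L}$ with $\ln|\mathcal K_{A,L}|=O(A^4L\ln n)$ such that every normalized convex game satisfies*

$$\mathcal G^{\mathbb C}(v,\mathcal K_{A,L})=O\big(n^{404/A}\,(n/L)^{1/3}\big).$$

(b) *If $\ln m\le10^{-5}n$, there is a symmetric normalized convex game $v$ such that every $\mathcal K$ with $|\mathcal K|\le m$ satisfies*

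$$\mathcal G^{\mathbb C}(v,\mathcal K)=\Omega\big((n/\ln m)^{1/3}\big).$$

Part (a) is an offline strategy that needs no prior, while part (b) binds even the oracle. The three principals therefore have essentially the same worst case.

**Corollary 2.** *Let $\Gamma$ be the best worst-case value of $\mathcal G^{\mathbb C}$ over normalized convex games that an offline, online or oracle principal achieves with budget $m$. There is a constant $C$ such that, for $C\ln^5n\le\ln m\le10^{-5}n$,*

$$\Omega\big((n/\ln m)^{1/3}\big)\le\Gamma\le O\big((n/\ln m)^{1/3}\ln^{5/3}n\big).$$

*For each $\varepsilon\in(0,1)$, a budget of $n^{O(\varepsilon^{-4})}$ gives $\Gamma=O(n^{1/3+\varepsilon})$.*

*Proof.* The lower bound is Theorem 1(b). For the upper bounds, use Theorem 1(a), first with $A=\lceil\ln n\rceil$ and $L=\lfloor\ln m/(C\ln^5n)\rfloor$, then with $A=\lceil404/\varepsilon\rceil$ and $L=1$. ∎

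In particular, keeping the total claim within any constant multiple of $v(N)$ can require $e^{\Omega(n)}$ values. The next theorem gives the corresponding law for a single player.

**Theorem 3 (two-thirds law).**

(a) *Let $\pi$ be a uniformly random relabeling of the players. For every normalized convex game and every player $i$,*

$$\mathbb E\,u_i^{\mathbb C}(v,\pi\mathcal K_{A,1})=O\big(n^{404/A}\,\phi_i(v)^{2/3}\big).$$

(b) *If $64\Lambda^2/n^3\le x\le10^{-5}/\Lambda$, there is a normalized convex game with $\phi_i(v)=\Theta(x)$ such that $u_i^{\mathbb C}(v,\mathcal K)=\Omega(x^{2/3}\Lambda^{-1/3})$ whenever $|\mathcal K|\le m$.*

The exponent comes from balancing two terms. In the dual game, a player with share $x$ adds at most about $x/p$ to a random set of density $p$. We construct a small supply of such sets that can replace truly random ones with error about $p^2$, in all extensions at once. The sum $x/p+p^2$ is smallest when $p$ is about $x^{1/3}$.

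### 3.1 An Offline Algorithm

Put $\ell=\lceil\ln n\rceil$ and $d=A^2\ell$. Give each player $a$ a word $c_a$ of length $d$ over an alphabet of size $8A^2$, so that any two words agree in fewer than $\ell$ positions. The words can be chosen greedily, because a random word agrees with a fixed one in at least $\ell$ positions with probability at most

$$\binom d\ell(8A^2)^{-\ell}\le(e/8)^\ell<1/n.$$

**Definition 3.** Toss a fair coin $\omega(j,s)\in\{0,1\}$ for each position $j$ and each symbol $s$. The *score* of player $a$ is $\xi_a=\sum_{j=1}^d\omega(j,c_a(j))$. With $\theta=\lfloor d/2\rfloor-3A\ell$, the *ladder* is the increasing sequence of random sets

$$Y_r=\{a:\xi_a\le\theta+r\ell\},\qquad r=0,1,2,\dots$$

The *density* $p_r=\Pr[a\in Y_r]$ does not depend on $a$. We write $X_r$ for the union of $L$ independent copies of $Y_r$.

**Lemma 4.** *Let $\kappa=e\,n^{202/A}$.*

(i) *We have $0<p_0\le p_1\le n^{-3}$ and $p_{A^2}=1$, and $p_{r+1}\le\kappa p_r$ for all $r\ge0$.*

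(ii) *For every player $a$ and every nonincreasing set function $q$,*

$$\mathbb E[q(Y_r-a)\mid a\in Y_r]\ge\mathbb E\,q(Y_{r+1}).$$

*Proof.* Part (i) is a binomial estimate, given in Appendix A. For (ii), start from unconditioned coins $\omega'$. Obtain $\omega$ by redrawing the $d$ coins of player $a$ conditionally on $a\in Y_r$. Then $\omega$ has the conditional law. Every other score changes by less than $\ell$, so $Y_r(\omega)-a\subseteq Y_{r+1}(\omega')$. ∎

> **Algorithm 1: Offline Ladder**
>
> **Input:** integers $n$, $A$, $L$.
>
> 1. Let $\mathcal Q$ consist of $N$, the sets $N-i$, and all sets of size at most $L$.
> 2. For $r=1,\dots,A^2$, each possible value $X$ of $X_r$, and each player $i$, add $X$ and $X+i$ to $\mathcal Q$.
> 3. Return $\mathcal K_{A,L}=\{N\setminus Q:Q\in\mathcal Q\}$.

Each $X_r$ is determined by $8A^4\ell L$ coins, so $\ln|\mathcal K_{A,L}|=O(A^4L\ln n)$.

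### 3.2 Bounding the Claims

We first compare adding a ladder set with adding single players.

**Lemma 5.** *Let $h$ be nondecreasing and submodular, and let $W$ be a random set independent of the ladder. Then*

$$p_r\sum_a\mathbb E\,\Delta_ah(W\cup Y_{r+1})\ \le\ \mathbb E\,h(W\cup Y_r)-\mathbb E\,h(W)\ \le\ p_r\sum_a\mathbb E\,\Delta_ah(W). \tag{2}$$

*Moreover, for $r\ge1$,*

$$\sum_a\mathbb E\,\Delta_ah(X_r)\le\frac{\kappa\,(h(N)-h(\emptyset))}{Lp_r}. \tag{3}$$

*Proof.* For fixed sets $W$ and $Y$, adding the elements of $Y$ one at a time gives

$$\sum_{a\in Y}\Delta_ah\big(W\cup(Y-a)\big)\le h(W\cup Y)-h(W)\le\sum_{a\in Y}\Delta_ah(W).$$

Take expectations with $Y=Y_r$ and apply Lemma 4(ii) to each term on the left. This proves (2).

Let $W_j$ be the union of $j$ independent copies of $Y_r$. Since $Y_{r-1}\subseteq Y_r$, inequality (2) for $r-1$ gives, for $0\le j<L$,

$$\mathbb E\,h(W_{j+1})-\mathbb E\,h(W_j)\ge p_{r-1}\sum_a\mathbb E\,\Delta_ah(W_{j+1})\ge\frac{p_r}\kappa\sum_a\mathbb E\,\Delta_ah(X_r).$$

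Summing over $j$ proves (3). ∎

Now let the players arrive at independent exponential times of rate one, independently of all ladders. Let $R_s$ be the set of those present at time $s$. For the dual $g$ of a normalized convex game, put

$$I_i(s)=\mathbb E\,\Delta_ig(R_s)=e^{-s}\,\mathbb E\,\Delta_ig(R_s-i).$$

Substitute $t=1-e^{-s}$ in (1). Since $e^sI_i(s)$ is nonincreasing and $1-1/e\ge1/2$, we get

$$\phi_i(g)=\int_0^\infty I_i(s)\,ds\le2\int_0^1I_i(s)\,ds. \tag{4}$$

The function $I_i$ depends on all $2^n$ values of $g$. The next proposition, which is the central step, bounds it by revealed values.

**Proposition 6.** *If $Lp_r\le\sigma$, then*

$$\int_{2\sigma}^{4\sigma}I_i(s)\,ds\le2\sigma\,\mathbb E\,\Delta_ig(X_r)+\frac{4\kappa Lp_r^2}\sigma.$$

*Proof.* Write $p=p_r$, $Y=Y_r$ and $Z=Y_{r+1}$. Let $h$ be nondecreasing and submodular with values in $[0,1]$. For a random set $W$ independent of the arrivals, put $H_W(s)=\mathbb E\,h(R_s\cup W)$. Each absent player arrives at rate one, so

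$$H_W'(s)=\sum_a\mathbb E\,\Delta_ah(R_s\cup W).$$

Thus $H_W$ is nondecreasing and concave, it tends to $h(N)$, and $H_W'(\sigma)\le1/\sigma$.

We compare adding $Y$ with waiting for time $p$. Suppose that $W$ is also independent of $(Y,Z)$. By (2) and by concavity, respectively,

$$pH'_{W\cup Z}(s)\le H_{W\cup Y}(s)-H_W(s)\le pH_W'(s),$$

$$pH_W'(s+p)\le H_W(s+p)-H_W(s)\le pH_W'(s).$$

The two upper bounds coincide. Hence

$$|H_{W\cup Y}(s)-H_W(s+p)|\le p\big[H_W'(s)-H'_{W\cup Z}(s)\big]+p\big[H_W'(s)-H_W'(s+p)\big].$$

Integrate over $s\ge\sigma$. The limits at infinity cancel, and the right side becomes

$$p\big[H_{W\cup Z}(\sigma)-H_W(\sigma)\big]+p\big[H_W(\sigma+p)-H_W(\sigma)\big].$$

By (2) for $r+1$ and by concavity, this is at most $p(p_{r+1}+p)H_W'(\sigma)$. Therefore

$$\int_\sigma^\infty|H_{W\cup Y}(s)-H_W(s+p)|\,ds\le\frac{2\kappa p^2}\sigma. \tag{5}$$

With $W_j$ as in the proof of Lemma 5, we have the telescoping sum

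$$H_{X_r}(s)-H_\emptyset(s+Lp)=\sum_{j=0}^{L-1}\Big[H_{W_{j+1}}\big(s+(L-j-1)p\big)-H_{W_j}\big(s+(L-j)p\big)\Big].$$

Applying (5) to each term gives

$$\int_\sigma^\infty\big|\mathbb E\,h(R_s\cup X_r)-\mathbb E\,h(R_{s+Lp})\big|\,ds\le\frac{2\kappa Lp^2}\sigma.$$

Use this once for $h(S)=g(S+i)$ and once for $h(S)=g(S)$. The triangle inequality yields

$$\int_\sigma^\infty\big|\mathbb E\,\Delta_ig(R_s\cup X_r)-I_i(s+Lp)\big|\,ds\le\frac{4\kappa Lp^2}\sigma.$$

Finally, $\Delta_ig(R_s\cup X_r)\le\Delta_ig(X_r)$, and $s+Lp\in[2\sigma,4\sigma]$ implies $s\ge\sigma$. ∎

We next add up over the time scales. Fix a parameter $x\in[n^{-3},1/L]$. Let $j$ range over the integers $j\ge0$ with $\sigma_j:=2^jLx\le1$. Let $r_j$ be the largest $r\le A^2$ with $p_r\le4^{j/3}x$. By Lemma 4(i) and a geometric sum, $r_j\ge1$ and

$$\frac{4^{j/3}x}\kappa\le p_{r_j}\le4^{j/3}x\le\frac{\sigma_j}L,\qquad\sum_j2^{j/3}\le5(Lx)^{-1/3}. \tag{6}$$

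Define $e_i(h)=\sum_j\sigma_j\,\mathbb E\,\Delta_ih(X_{r_j})$. For nondecreasing submodular $h$, inequalities (3) and (6) give

$$\sum_ie_i(h)\le\kappa^2\sum_j2^{j/3}\,\big(h(N)-h(\emptyset)\big)\le5\kappa^2(Lx)^{-1/3}\big(h(N)-h(\emptyset)\big). \tag{7}$$

If $g$ agrees with $f$ on the family $\mathcal Q$ of Algorithm 1, then $e_i(g)=e_i(f)$. The intervals $[0,2Lx]$ and $[2\sigma_j,4\sigma_j]$ cover $[0,1]$, and $Lp_{r_j}^2/\sigma_j\le2^{j/3}x$. So (4), (6) and Proposition 6 give, for every convex extension,

$$\phi_i(g)\le2\int_0^{2Lx}I_i(s)\,ds+4e_i(f)+40\kappa\,x^{2/3}L^{-1/3}. \tag{8}$$

*Proof of Theorem 1(a).* Take $x=1/n$. To bound the integral in (8), note that

$$I_i(s)=\sum_ke^{-s}\Pr\big[|R_s-i|=k\big]\,\mu_i^g(k),\qquad\int_0^\infty e^{-s}\Pr\big[|R_s-i|=k\big]\,ds=\frac1n.$$

All sets of size at most $L$ are in $\mathcal Q$, so $\mu_i^g(k)=\mu_i^f(k)$ for $k<L$. By (1), these terms contribute at most $\phi_i(f)$ to the integral. Both sequences $\mu_i^g$ and $\mu_i^f$ are nonincreasing, so the terms with $k\ge L$ contribute at most $\frac{2L}n\mu_i^f(L-1)\le2\phi_i(f)$. Hence

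$$u_i^{\mathbb C}(v,\mathcal K_{A,L})\le6\phi_i(f)+4e_i(f)+40\kappa\,n^{-2/3}L^{-1/3}.$$

By (7), the claims sum to at most $66\kappa^2(n/L)^{1/3}$. ∎

*Proof of Theorem 3(a).* Here $L=1$. Put $x=\phi_i(f)$. If $x<n^{-3}$, every extension has $\phi_i(g)\le g(\{i\})=f(\{i\})\le nx\le x^{2/3}$.

Otherwise apply (8) to the relabeled ladder. Its first term is at most $4x$. For the second term, define $h(S)=\sum_{k<|S|}\mu_i^f(k)$. This function is nondecreasing and submodular, with $h(\emptyset)=0$ and $h(N)=nx$. For each fixed $X\ne N$,

$$\mathbb E_\pi\,\Delta_if(\pi X)=\Big(1-\frac{|X|}n\Big)\mu_i^f(|X|)=\frac1n\sum_a\Delta_ah(X),$$

and both ends vanish for $X=N$. So the relabeled $e_i(f)$ has mean $\frac1n\sum_ae_a(h)$, which is at most $5\kappa^2x^{2/3}$ by (7). The expected claim is thus at most $64\kappa^2x^{2/3}$. ∎

### 3.3 Games That Defeat the Oracle

For the lower bounds, a player raises her marginal contributions away from the revealed sets. She must do so gently enough to preserve convexity. The next lemma supplies a suitable perturbation.

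**Lemma 7.** *Let $N\in\mathcal Q$ and $|\mathcal Q|\le m$, and let $k$ be an integer with $4\Lambda\le k\le n/32$. For every player $i$, there is a function $z\colon2^{N-i}\to[0,1]$ such that*

(i) *$z(Q-i)=0$ for all $Q\in\mathcal Q$;*

(ii) *$\Delta_az(S)\le2/k$ for all $S$, and $\Delta_az(S)\le0$ if $|S|\ge2k$;*

(iii) *$\Delta_{ab}z(S)\le10\Lambda/k^2$ for all $S$;*

(iv) *$\int_0^1\mathbb E\,z(B_t-i)\,dt\ge1/256$.*

The proof is in Appendix B.

**Proposition 8.** *Let $k$ be as in Lemma 7, let $\delta>0$, and let $v$ be a normalized convex game whose dual satisfies*

$$\Delta_{ab}f(S)\le-\frac{10\delta\Lambda}{k^2}\ \text{ if }i\in S,\qquad\Delta_{ia}f(S)\le-\frac{2\delta}k\ \text{ if }|S|<2k. \tag{9}$$

*Then $u_i^{\mathbb C}(v,\mathcal K)\ge\phi_i(v)+\delta/256$ whenever $|\mathcal K|\le m$.*

*Proof.* Put $g(S)=f(S)+\delta z(S-i)$ if $i\in S$, and $g(S)=f(S)$ otherwise. By Lemma 7(i), $g=f$ on $\mathcal Q$. The only second differences that change are

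$$\Delta_{ia}g(S)=\Delta_{ia}f(S)+\delta\Delta_az(S),\qquad\Delta_{ab}g(S)=\Delta_{ab}f(S)+\delta\Delta_{ab}z(S-i)\quad(i\in S).$$

They are nonpositive by (9) and Lemma 7(ii),(iii). So $g$ is the dual of a convex extension. By (1) and Lemma 7(iv), $\phi_i(g)\ge\phi_i(f)+\delta/256$. ∎

Both hard games are built from the concave function $\psi_r(y)=1-(1-y/r)_+^2$. Its second difference $\psi_r(y+2)-2\psi_r(y+1)+\psi_r(y)$ lies in $[-2/r^2,0]$, and equals $-2/r^2$ when $y+2\le r$.

*Proof of Theorem 1(b).* Take

$$k=\lceil(n^2\Lambda)^{1/3}\rceil,\qquad\delta=\frac1{18k},\qquad f(S)=\tfrac12\psi_n(|S|)+\tfrac12\psi_{3k}(|S|).$$

Since $\Lambda\le10^{-5}n$, we have $4\Lambda\le k\le n/32$. The function $f$ is the dual of a symmetric normalized convex game. All its second differences are at most $-1/n^2\le-10\delta\Lambda/k^2$. For $|S|<2k$, they are at most $-1/(9k^2)=-2\delta/k$. So (9) holds for every player, and the gap is at least $n\delta/256=\Omega((n/\Lambda)^{1/3})$. ∎

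*Proof of Theorem 3(b).* Take $k=\lceil n(x\Lambda)^{1/3}\rceil$, which lies in $[4\Lambda,n/32]$, and $\delta=k^2/(6\Lambda n^2)$. Put

$$f(S)=\psi_{n-1}(|S-i|)+9\delta\,\mathbf 1[i\in S]\,\big(1-\psi_{3k}(|S-i|)\big).$$

If $i\in S$, then $\Delta_{ab}f(S)\le-2/n^2+2\delta/k^2\le-10\delta\Lambda/k^2$. Since $\psi_{3k}'\ge2/(9k)$ on $[0,2k]$, the second condition in (9) holds as well. The remaining second differences are nonpositive, and $f(N-a)\le f(N)=1$ for all $a$. So $f$ is the dual of a normalized convex game. By (1),

$$\phi_i(f)=\frac{9\delta}n\sum_{y=0}^{3k}\Big(1-\frac y{3k}\Big)^2=\Theta(\delta k/n)=\Theta(x).$$

Proposition 8 gives a claim of at least $\delta/256=\Omega(x^{2/3}\Lambda^{-1/3})$. ∎

## 4 Weaker and Stronger Assumptions

We now turn to the two kinds of games evaluated in [1]: random convex games, and structured games such as the factory and graph games.

### 4.1 Superadditive Extensions of a Random Convex Game

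For superadditive extensions, the gap has a closed form. Let $\underline v(S)$ be the largest total value of a partition of $S$ into known coalitions. Let $\overline v(S)$ be the minimum of $v(T)-\underline v(T\setminus S)$ over known $T\supseteq S$. For normalized superadditive $v$, it is shown in [1, 2] that $\underline v\le v\le\overline v$ and

$$\mathcal G^{\mathbb S}(v,\mathcal K)=\sum_{S\subseteq N}\binom n{|S|}^{-1}\big(\overline v(S)-\underline v(S)\big).$$

By the beta integral, this is equivalent to

$$\mathcal G^{\mathbb S}(v,\mathcal K)=(n+1)\int_0^1\mathbb E\big[\overline v(B_t)-\underline v(B_t)\big]\,dt. \tag{10}$$

**Theorem 9.** *Let $v$ be uniformly distributed on the polytope of normalized convex games. With probability $1-O(1/n)$, all families $\mathcal K$ simultaneously satisfy*

$$\mathcal G^{\mathbb S}(v,\mathcal K)\ge n-O\big(\ln|\mathcal K|\cdot\ln^2n\big).$$

Thus even the oracle needs $e^{\Omega(n/\ln^2n)}$ values to halve the gap. The experiments of [1] concern small $n$ and a particular sampler, and their trend does not carry over to the uniform distribution for large $n$.

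The reason is that a uniformly random convex game has almost all of its curvature at coalitions of middle size. Appendix C proves this and derives the following consequence.

**Lemma 10.** *Let $\zeta=e^{-n/20}$. With probability $1-O(1/n)$, the game $v$ of Theorem 9 satisfies*

$$v(T)\le n\zeta|T|\ \text{ for all }|T|\le n/3,\qquad v(N)-v(N-a)\le\frac{24\log_2n}n\ \text{ for all }a.$$

*Proof of Theorem 9.* Fix a game with these two properties and any family $\mathcal K$. Put $m=|\mathcal K|$ and $\tau=48\Lambda\log_2n/n$. The bound is trivial if $\tau\ge1/2$. Otherwise, let $t\in[\tau,1-\tau]$. By a union bound over $\mathcal K$, each of the following events has probability at most $me^{-2\Lambda}=1/m$:

- $B_t$ contains a known coalition of size greater than $n/3$;
- $N\setminus B_t$ contains such a coalition;
- $B_t$ lies in a known coalition $T$ with $|N\setminus T|>2\Lambda/t$.

Suppose that none of them occurs. Then $\underline v(B_t)\le n^2\zeta$. Every known $T\supseteq B_t$ has $\underline v(T\setminus B_t)\le n^2\zeta$ and, by convexity,

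$$v(T)\ge1-\sum_{a\notin T}\big(v(N)-v(N-a)\big)\ge1-\tau/t.$$

So the integrand in (10) is at least $1-\tau/t-2n^2\zeta-3/m$ on $[\tau,1-\tau]$, and it is nonnegative elsewhere. The integral is therefore at least $1-2\tau-\tau\ln(1/\tau)-4/n$, which is $1-O(\Lambda\ln^2n/n)$. ∎

### 4.2 3-Monotone Games

The factory and graph games of [1] are convex, and their third differences vanish. They are therefore 3-monotone, as are all totally monotonic games. If the players know this, a simple strategy suffices.

**Theorem 11.** *Let $0<\varepsilon\le1/2$ and $\lambda=3\varepsilon^{-2}\ln(2/\varepsilon^2)$. Line up the players in uniformly random order, and let $\mathcal K$ consist of all unions of at most $2\lambda+4$ intervals of consecutive players. Then $|\mathcal K|=n^{O(\lambda)}$, and every normalized 3-monotone game satisfies*

$$\mathbb E\,u_i^{\mathbb M}(v,\mathcal K)\le(1-\varepsilon)^{-3}\phi_i(v)\quad\text{for all }i.$$

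*In particular, $\mathbb E\,\mathcal G^{\mathbb M}(v,\mathcal K)=O(\varepsilon)$.*

*Proof.* Generate the order from independent uniform positions $U_a\in[0,1)$, and fix these for now. Let $w$ be an $\mathbb M$-extension with dual $g$. The function

$$q(S)=\Delta_ig(S-i)=\Delta_iw\big((N-i)\setminus S\big)$$

is nonnegative, nonincreasing and supermodular. Put $\gamma_g(t)=\mathbb E\,q(B_t)$, and define $\gamma_f$ in the same way.

For $t\in(0,1]$, let $t'=(1-\varepsilon)t$. Cut $[0,1)$ into $\nu=\lceil\lambda/t'\rceil$ equal cells, and select each independently with probability $t'$. Let $J$ be the number of selected cells and $C_t$ the set of players in them. Call the selection *good* if $|J-\nu t'|\le\varepsilon\nu t'$. By the Chernoff bound, it is bad with probability at most $2e^{-\varepsilon^2\lambda/3}=\varepsilon^2$. If it is good, then $J\le2\lambda+2$, so both $C_t-i$ and $C_t+i$ belong to $\mathcal Q$.

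The mean of a supermodular function is convex in the probability with which the players of one cell are independently included. So including the whole cell with that probability, and none of it otherwise, can only increase the mean. Apply this cell by cell. With $B_{\varepsilon t}$ independent of the other sets, we obtain

$$\gamma_g(t)\le\mathbb E\,q(B_{\varepsilon t}\cup B_{t'})\le\mathbb E\,q(B_{\varepsilon t}\cup C_t)\le\mathbb E\big[\Delta_if(C_t-i)\,\mathbf 1_{\rm good}\big]+\varepsilon^2\gamma_g(\varepsilon t).$$

Integrate over $t$ and use $\int_0^1\gamma_g(\varepsilon t)\,dt\le\phi_i(g)/\varepsilon$. This gives

$$(1-\varepsilon)\,\phi_i(g)\le\int_0^1\mathbb E\big[\Delta_if(C_t-i)\,\mathbf 1_{\rm good}\big]\,dt.$$

The right side does not depend on $g$, so it bounds $(1-\varepsilon)u_i^{\mathbb M}$.

Now average over the positions. Given the selected cells, $C_t$ is distributed as $B_{J/\nu}$, and a good selection has $J/\nu\ge(1-\varepsilon)^2t$. The right side therefore has mean at most

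$$\int_0^1\gamma_f\big((1-\varepsilon)^2t\big)\,dt\le(1-\varepsilon)^{-2}\phi_i(f).\qquad∎$$

By averaging, for every prior on these games some fixed order has expected gap $O(\varepsilon)$.

## 5 Conclusion

How much optimism the principal can remove depends on what the players accept about the game. Under superadditivity alone, a polynomial budget achieves almost nothing on a typical convex game. Under 3-monotonicity, it nearly closes the gap. Under convexity, the worst-case gap is $(n/\ln m)^{1/3}$ up to the factors in Corollary 2, and neither adaptivity nor full knowledge of the game improves this rate.

**Future Work.** Corollary 2 leaves a factor of $\ln^{5/3}n$ between the bounds. We also do not determine the best exponent for a fixed budget such as $n^2$, since our upper bound approaches $1/3$ only as the degree of the polynomial grows. Finally, Theorem 9 concerns superadditive extensions, and the typical size of $\mathcal G^{\mathbb C}$ under the uniform distribution remains open.

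## A Densities of the Ladder

*Proof of Lemma 4(i).* Let $F$ be the distribution function of $\mathrm{Bin}(d,1/2)$, so that $p_r=F(\theta+r\ell)$. Put $y_0=\theta-A\ell$. Since $A\ge10$,

$$0\le d/2-5A\ell\le y_0\le d/2.$$

In particular $\theta\ge0$, so $p_0>0$ and $p_{A^2}=1$. Hoeffding's inequality gives

$$p_1\le\exp\big(-2(2A\ell)^2/d\big)=e^{-8\ell}\le n^{-3}.$$

The relative entropy of a coin with bias $1/2-\eta$ from a fair coin is at most $4\eta^2$. The standard entropy bound on binomial coefficients thus gives

$$F(y_0)\ge\binom d{y_0}2^{-d}\ge\frac{e^{-4(5A\ell)^2/d}}{d+1}=\frac{e^{-100\ell}}{d+1}\ge e^{-101\ell-A}.$$

The last step uses $\ln(d+1)\le2\ln A+\ln(2\ell)\le A+\ell$.

Partial sums of a log-concave sequence are log-concave, so $\ln F$ is concave on the nonnegative integers. For $y\ge\theta$, it follows that

$$\ln F(y+\ell)-\ln F(y)\le\frac{\ln F(\theta)-\ln F(y_0)}A\le1+\frac{101\ell}A\le\ln\kappa,$$

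because $\ell\le2\ln n$. ∎

## B The Hidden Perturbation

*Proof of Lemma 7.* For each $Q\in\mathcal Q$ with $|Q-i|\ge k$, choose a $k$-element subset of $Q-i$. These subsets form a nonempty family $\mathcal T$ of size at most $m$. Put $\beta=4\Lambda/k\le1$. For $y\in[0,1]^{N-i}$, define

$$\Phi(y)=\frac1\beta\ln\sum_{T\in\mathcal T}\exp\Big(\beta\sum_{a\in T}y_a\Big),\qquad\chi(y)=\Big(1-\frac{\Phi(y)}k\Big)_+^2.$$

We identify sets with their indicator vectors. The function $\chi$ is nonincreasing, takes values in $[0,1]$, and vanishes on every superset of a member of $\mathcal T$.

Draw $T\in\mathcal T$ with probability proportional to its term in the sum. Then

$$\partial_a\Phi=\Pr[a\in T]\in[0,1],\qquad|\partial_a\partial_b\Phi|=\beta\,\big|\mathrm{Cov}(\mathbf 1_{a\in T},\mathbf 1_{b\in T})\big|\le\beta/4.$$

On $[0,\infty)$, the derivative of $s\mapsto(1-s)_+^2$ is 2-Lipschitz and at most 2 in absolute value. So $\partial_a\chi$ is Lipschitz in $y_b$, with derivative at most $2/k^2+\beta/(2k)$ almost everywhere. Integrating over a unit square gives

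$$\Delta_{ab}\chi(S)\le\frac{2+2\Lambda}{k^2}. \tag{11}$$

Let $\alpha(s)$ equal $0$ for $s\le1$, equal $3(s-1)^2-2(s-1)^3$ on $[1,2]$, and equal $1$ for $s\ge2$. Then $0\le\alpha'\le3/2$, and $\alpha'$ is 6-Lipschitz. Define

$$z(S)=\alpha(|S|/k)\,\chi(S),$$

and abbreviate $\alpha_j=\alpha((|S|+j)/k)$.

(i) If $|Q-i|<k$, the first factor of $z(Q-i)$ vanishes. Otherwise the second one does.

(ii) As $\chi$ is nonincreasing, $\Delta_az(S)\le(\alpha_1-\alpha_0)\chi(S)$. This is at most $2/k$, and it is zero when $|S|\ge2k$.

(iii) Expanding the second difference gives

$$\begin{aligned}\Delta_{ab}z(S)&=\alpha_1\Delta_{ab}\chi(S)+(\alpha_2-\alpha_1)\chi(S+a+b)-(\alpha_1-\alpha_0)\chi(S)\\&\le\alpha_1\Delta_{ab}\chi(S)+(\alpha_2-2\alpha_1+\alpha_0)\chi(S).\end{aligned}$$

By (11), this is at most $(8+2\Lambda)/k^2\le10\Lambda/k^2$.

(iv) Let $t\in[1/8,1/4]$. By Jensen's inequality and $e^\beta-1\le2\beta$,

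$$\mathbb E\,\Phi(B_t-i)\le\frac1\beta\ln\Big(m\big(1+t(e^\beta-1)\big)^k\Big)\le\frac k4+2tk\le\frac{3k}4.$$

The function $(1-s)_+^2$ is convex and nonincreasing, so $\mathbb E\,\chi(B_t-i)\ge1/16$. Since $2k\le n/16$, Chebyshev's inequality gives $\Pr[|B_t-i|<2k]\le1/32$ for large $n$. Hence $\mathbb E\,z(B_t-i)\ge1/32$ on an interval of length $1/8$. ∎

## C Uniformly Random Convex Games

We use one consequence of Prékopa's theorem [13]. If $Z$ is an affine function of a random vector with a log-concave density, then $s\mapsto\Pr[Z\ge s]$ is log-concave. When $Z\ge0$, this implies

$$\Pr[Z\ge s]\le\Pr[Z\ge y]^{s/y}\qquad(0<y\le s). \tag{12}$$

*Proof of Lemma 10.* Let $\mathcal C$ be the cone of convex games with nonnegative singleton values. It has full dimension $D=2^n-1$, and the normalized games form a bounded base of it. Draw $V\in\mathcal C$ with density proportional to $e^{-V(N)}$. Then $v=V/V(N)$ is uniform on the base, and $V(N)$ has the gamma distribution with mean and variance $D$.

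*Step 1: second differences.* Fix $0\le k\le n-2$. There are $c_k=\binom n2\binom{n-2}k$ differences $\Delta_{ab}V(S)$ with $|S|=k$, and by symmetry they are identically distributed.

The game $w_k(S)=(|S|-k-1)_+$ vanishes on singletons and has $\Delta_{ab}w_k(S)=\mathbf 1[|S|=k]$. So the part of $\mathcal C$ where all $c_k$ differences are at least $y$ is the translate $\mathcal C+yw_k$. Its probability is $e^{-yw_k(N)}\le e^{-y}$. By the union bound, each of these differences satisfies

$$\Pr[\Delta_{ab}V(S)\ge y]\le1-\frac{1-e^{-y}}{c_k}.$$

Apply (12) and let $y\to0$ to obtain

$$\Pr[\Delta_{ab}V(S)\ge s]\le e^{-s/c_k}.$$

Translating by the additive game $\mathbf 1[a\in S]$ shows likewise that $\Pr[V(\{a\})\ge s]=e^{-s}$.

Let $\mathcal E$ be the event that $V(N)\ge D/2$, all $V(\{a\})\le n$, and all $\Delta_{ab}V(S)\le nc_{|S|}$. It fails with probability at most $4/D+(n+n^22^n)e^{-n}=e^{-\Omega(n)}$. On $\mathcal E$, we have $v(\{a\})\le2n/D\le\zeta$. By Hoeffding's inequality, we also have

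$$\Delta_{ab}v(S)\le n^3\binom{n-2}{|S|}2^{-(n-2)}\le n^3e^{1-n/18}\le\zeta\qquad\text{if }|S|\le\tfrac n3\text{ or }|S|\ge\tfrac{2n}3. \tag{13}$$

*Step 2: small coalitions.* On $\mathcal E$, inequality (13) gives $\Delta_av(S)\le n\zeta$ whenever $|S|\le n/3$. Hence $v(T)\le n\zeta|T|$ for $|T|\le n/3$.

*Step 3: large coalitions.* Put $y_a=v(N)-v(N-a)\in[0,1]$. On $\mathcal E$, inequality (13) gives $\Delta_av(S)\ge y_a-n\zeta$ whenever $a\notin S$ and $|S|\ge2n/3$. So every set $U$ with $|U|\le n/3$ satisfies

$$1\ge v(N)-v(N\setminus U)\ge\sum_{a\in U}y_a-n^2\zeta.$$

Four such sets cover $N$, so $\sum_ay_a\le5$ on $\mathcal E$. By symmetry and the bound on the probability that $\mathcal E$ fails, $\mathbb E\,y_a\le6/n$. Markov's inequality gives $\Pr[y_a\ge12/n]\le1/2$.

Since $v$ is uniform on a convex polytope, (12) applies to $y_a$ and yields

$$\Pr\big[y_a\ge24\log_2n/n\big]\le n^{-2}.$$

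A union bound over the players completes the proof. ∎
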